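\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^{\rm T}}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Sampled-Position Observers for Robot Manipulators\\ and the First Conjugate Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies global observers for rigid manipulators whose positions are available only at discrete instants. The model is smooth, with uniformly positive and bounded inertia and bounded derivatives, as it is for every revolute arm. Given bounds on the joint velocities, let $h^*$ be the first conjugate time of the action along paths that obey them. For each $h<h^*$, one finite-dimensional observer converges globally and faster than every exponential whenever the sampling gaps are at most $h$. No bound on the input is needed. For each frictionless, fully actuated robot this threshold is exact: if gaps up to some $h>h^*$ are allowed, no convergent observer of any kind exists.

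The velocity bounds can be dropped if sampling is triggered by events. A single copy of the robot, corrected at each sample, then converges globally at any prescribed exponential rate along every motion.

Explicit bounds on $h^*$ are derived. They show that 13 samples per second suffice for the Pendubot at joint speeds up to $10$ rad/s.
\end{abstract}

\section{INTRODUCTION}

Reconstructing joint velocities from joint positions is a classical problem in robotics. The early model-based observers \cite{NT,BN} converge semiglobally. Celani \cite{Celani} showed that a copy of the robot, with linear output injection and saturated Coriolis terms, has an error $e$ that satisfies
\begin{equation}\label{ges}
|e(t)|\le \kappa\, {\rm e}^{-\gamma t}|e(0)|\qquad \forall t\ge0
\end{equation}
from every initial state, with $\gamma$ as large as desired. That theorem needs the position at every instant and known bounds on the velocities. The second requirement was removed by Astolfi, Ortega and Venkatraman \cite{AOV}; see also \cite{SAK,ROS}, and \cite{CDL} for a local design with scheduled gains. All of these observers are driven by the continuous position signal.

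Sampled measurements are treated by general methods such as those in \cite{Deza,KK,AKL,KAG}. They give sufficient bounds on the sampling gaps, which depend on the design and on its gains. They do not determine the longest gap at which a given robot can still be observed.

The present paper determines that gap for frictionless, fully actuated robots, and proves that the same bound is sufficient with arbitrary viscous friction and actuation. The bound is the first conjugate time $h^*$ of the action along paths that respect the position and velocity limits. Under the regularity properties P1--P2 below, the results are as follows.
\begin{itemize}
\item If the gaps are at most $h<h^*$, then (\ref{ges}) holds along all motions within the limits, for all $\gamma$ with one and the same observer. The error decays doubly exponentially, and the observer is robust to measurement noise (Theorem \ref{thm:main}).
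\item If $h>h^*$ and the robot is frictionless and fully actuated, then for some period not exceeding $h$ two different periodic motions within the limits have the same input and the same samples (Theorem \ref{thm:converse}).
\item With event-triggered samples, a $2n$-state observer achieves (\ref{ges}) along every motion, without velocity bounds and with $\kappa$ independent of the prescribed $\gamma$ (Theorem \ref{thm:event}).
\end{itemize}
Two facts explain the exact threshold. Joint limits and velocity limits define a convex set of paths, so Jacobi's local condition yields a global estimate. Conversely, when that condition fails, time reversibility produces pairs of motions that are indistinguishable forever.

Section \ref{sec:main} contains the observers and the proofs. Section \ref{sec:comp} relates them to earlier work, and Section \ref{sec:pend} treats the Pendubot.

Throughout, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|$ is the $L^2$ norm on the time interval under consideration. $W^{1,2}_0(0,T)$ is the space of $\R^n$-valued functions with square-integrable derivative that vanish at $0$ and $T$. The letter $c$ denotes a positive constant that may change from line to line.

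\section{MAIN RESULTS}\label{sec:main}

\subsection{The robot and its first conjugate time}

Consider the $n$-joint robot
\begin{equation}\label{robot}
M(q)\ddot q+C(q,\dot q)\dot q+F\dot q+g(q)=Hu
\end{equation}
with Lagrangian $L(q,v)=\frac12v\tr M(q)v-U(q)$, where $v=\dot q$ and $g=\nabla U$. The matrices $F=F\tr\ge0$ and $H$ are constant. The input $u$ is known and locally integrable. As in \cite{Celani}, joint angles are real numbers, so that full turns are counted. The following properties are assumed throughout.
\begin{itemize}
\item[P1] $M$ and $U$ are smooth on $\R^n$, and $M(q)=M(q)\tr\ge m_0I$ for some $m_0>0$.
\item[P2] $M$ is bounded, and so are the derivatives of $M$ and $U$ of orders one to three.
\end{itemize}
These hold for revolute arms by periodicity. If there are prismatic joints of bounded stroke, they hold after $M$ and $U$ are modified outside the strokes.

Let $p=M(q)v$ and $\K(q,p)=\frac12p\tr M^{-1}(q)p$. In the state $x=(q,p)$, equation (\ref{robot}) reads
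\begin{equation}\label{ham}
\dot x=f(x)+\begin{pmatrix}0\\Hu\end{pmatrix},\qquad
f(x)=\begin{pmatrix}M^{-1}(q)p\\-\K_q(q,p)-g(q)-FM^{-1}(q)p\end{pmatrix}.
\end{equation}
The input thus cancels from the difference of two solutions. The first and second derivatives of $f$ are bounded wherever $p$ is bounded. Solutions exist for all $t\ge0$, because $\frac{d}{dt}(\frac12v\tr Mv)\le v\tr(Hu-g)$.

Let $Q$ be a product of $n$ intervals, each equal to $\R$ or compact with nonempty interior. Given $V_1,\dots,V_n>0$, put
\[
\bar V=\{v:\ |v_i|\le V_i,\ i=1,\dots,n\},\qquad \X=Q\times\bar V .
\]
A Lipschitz path $q$ is \emph{admissible} if $(q,\dot q)\in\X$ almost everywhere. A \emph{motion} is a solution of (\ref{robot}). The componentwise saturation $\sigma_V$ is the Euclidean projection onto $\bar V$.

Define $B(q,v)$ by $B(q,v)\xi=\sum_i\xi_i\frac{\partial M}{\partial q_i}(q)v$. The second variation of the action along a path $q$ on $[0,T]$ is the symmetric form
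\begin{equation}\label{J}
J_q(\eta,\zeta)=\int_0^T\Big[\dot\zeta\tr(M\dot\eta+B\eta)+\zeta\tr(B\tr\dot\eta+L_{qq}\eta)\Big]dt,
\end{equation}
with coefficients evaluated at $(q,\dot q)$. Write $J_q(\eta)=J_q(\eta,\eta)$ and set
\[
\mu(T)=\inf\big\{J_q(\eta):\ q\text{ admissible on }[0,T],\ \eta\in W^{1,2}_0(0,T),\ \|\dot\eta\|=1\big\}.
\]
The \emph{first conjugate time} is
\begin{equation}\label{hstar}
h^*=\sup\{T>0:\ \mu(T)>0\}.
\end{equation}
The name comes from Jacobi's condition \cite{GF}. The number $h^*$ depends on $M$, $U$, $Q$ and $V$, but not on $F$ or $H$. Poincar\'e's inequality gives $\mu(T)\ge m_0-c(T+T^2)$, so $0<h^*\le\infty$. Extending $q$ by a constant and $\eta$ by zero shows that $\mu$ is nonincreasing. Hence $\mu(T)>0$ for all $T<h^*$.

A \emph{sampling sequence} is a sequence $0=t_0<t_1<\cdots$ tending to infinity. It need not be known in advance. The gaps, the measurements and the relative noise levels are
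\[
T_k=t_{k+1}-t_k,\qquad y_k=q(t_k)+w_k,\qquad \nu_k=\frac{|w_k|+|w_{k+1}|}{T_k}.
\]
The estimates $(\hat q,\hat v)$ are right-continuous, and $e=(\hat q-q,\hat v-v)$. The initial estimate, held before the first sample is processed, is arbitrary. Its error is denoted by $e(0^-)$ and plays the role of $e(0)$ in (\ref{ges}). Finally, $e_k=|\hat v(t_k)-v(t_k)|$.

\subsection{An observer for gaps below $h^*$}\label{sec:below}

The design parameters are two numbers $\delta,\theta>0$ and points $a_1,\dots,a_N\in\bar V$. Let $\X_\delta$ be the closed $\delta$-neighborhood of $\X$, which is convex. Start from $\hat v_0=\sigma_V(\hat v(0^-))$.

On $[t_k,t_{k+1})$, set $a_0=\hat v_k$ and integrate the copies $x^j=(q^j,p^j)$ of (\ref{ham}) with initial values
\[
x^j(t_k)=\big(y_k,\,M(y_k)a_j\big),\qquad j=0,\dots,N .
\]
The estimate is $(\hat q,\hat v)=(q^0,\dot q^0)$. Along copy $0$, integrate also
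\[
\dot Z=Df(x^0)Z,\qquad Z=\begin{pmatrix}Z_q\\Z_p\end{pmatrix}\in\R^{2n\times n},\qquad Z(t_k)=\begin{pmatrix}0\\I\end{pmatrix}.
\]
Copy $j$ is called \emph{regular} if $(q^j,\dot q^j)$ remains in $\X_\delta$ over the interval. This is detected by one scalar state that integrates the distance from $\X_\delta$.

At $t_{k+1}$, form the innovations $i_j=y_{k+1}-q^j$, all states being evaluated just before the update. If copy $0$ is regular and $|i_0|\le\theta T_k$, apply the correction
\begin{equation}\label{newton}
p^+=p^0+Z_pZ_q^{-1}i_0 .
\end{equation}
Otherwise take $p^+=p^j$, where $j\ge1$ is a regular copy with the smallest $|i_j|$; ties are broken by the index, and $p^+=0$ if there is no such copy. In both cases set
\begin{equation}\label{update}
\hat v_{k+1}=\sigma_V\big(M^{-1}(y_{k+1})p^+\big).
\end{equation}
The observer has $(2n+1)(N+1)+2n^2$ states and a timer. It stores no past input.

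\begin{theorem}\label{thm:main}
Assume P1--P2 and let $0<h<h^*$. There are design parameters and a constant $c$ with the following property. For every input, every corresponding admissible motion, every sampling sequence with $T_k\le h$, every noise and every initial estimate, the observer is well defined and
\begin{equation}\label{iss}
|e(t)|\le c\Big(2^{-k}|e(0^-)|+\sum_{j=0}^k2^{j-k}\nu_j\Big),\qquad t_k\le t<t_{k+1}.
\end{equation}
In the absence of noise,
\begin{equation}\label{double}
|e(t)|\le c\,2^{-2^k}|e(0^-)|,\qquad t_k\le t<t_{k+1},
\end{equation}
and therefore (\ref{ges}) holds for every $\gamma>0$, with $\kappa=c\sup_{k\ge0}2^{-2^k}{\rm e}^{\gamma h(k+1)}$.
\end{theorem}

Two lemmas are needed. The first compares a motion with a copy that may be arbitrarily far from it.

\begin{lemma}\label{lem:copy}
Let $(q,p)$ and $(\hat q,\hat p)$ solve (\ref{ham}) on $[0,T]$ with the same input, and suppose that $|\dot q|\le b$, where $b\ge1$. Put $\eta=\hat q-q$ and $z=\hat p-p$. Then
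\begin{equation}\label{diff}
\dot\eta=M^{-1}(\hat q)z+O(b|\eta|),\qquad
\dot z=-\K_q(\hat q,z)+O(b|z|+b^2|\eta|),
\end{equation}
and
\begin{equation}\label{growth}
|\dot\eta(t)|+|z(t)|+b|\eta(t)|\le c\,{\rm e}^{cbt}\big(|\dot\eta(0)|+b|\eta(0)|\big).
\end{equation}
All constants depend only on $M$, $U$ and $F$.
\end{lemma}

\begin{proof}
Subtract the two equations. Since $|p|\le cb$ and $\K_q$ is quadratic in the momentum, P1--P2 give (\ref{diff}). Let $W=\K(\hat q,z)+b^2|\eta|^2$. Then
\[
\dot W=\K_q(\hat q,z)\tr M^{-1}(\hat q)(z+p)+z\tr M^{-1}(\hat q)\dot z+2b^2\eta\tr\dot\eta .
\]
The two terms that are cubic in $z$ cancel, which leaves
\[
\dot W\le c\big(b|z|^2+b^2|z||\eta|+b^3|\eta|^2\big)\le cbW .
\]
By (\ref{diff}), $\sqrt W$ is comparable both to $|z|+b|\eta|$ and to $|\dot\eta|+b|\eta|$. This proves (\ref{growth}).
\end{proof}

The second lemma bounds the difference of two motions by their position differences at two instants. For the rest of this subsection, constants may also depend on $Q$, $V$ and $h$.

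\begin{lemma}\label{lem:two}
Let $0<h<h^*$. There are $\delta,c>0$ such that the following holds for $0<T\le h$. Let $(\eta,z)$ be either the difference of two solutions of (\ref{ham}) with the same input, or a solution of the linearization of (\ref{ham}) along one solution. Suppose that the solutions of (\ref{ham}) involved satisfy $(q,\dot q)\in\X_\delta$ on $[0,T]$. Then
\begin{equation}\label{two}
\max_{[0,T]}|(\eta,z)|\le\frac cT\big(|\eta(0)|+|\eta(T)|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $l$ be the smallest among the $V_i$ and the half-lengths of the compact factors of $Q$, and let $\delta<l$. Take any Lipschitz path with $(q,\dot q)\in\X_\delta$. Let $o_i$ be the midpoint of the $i$-th factor of $Q$ if that factor is compact, and $o_i=q_i(0)$ otherwise. The path $o+(1-\delta/l)(q-o)$ is admissible, and its position and velocity are within $c\delta$ of those of $q$. By P2 and Poincar\'e's inequality,
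\begin{equation}\label{coerc}
J_q(\zeta)\ge(\mu(h)-c\delta)\|\dot\zeta\|^2\ge\tfrac12\mu(h)\|\dot\zeta\|^2\qquad\forall\zeta\in W^{1,2}_0(0,T)
\end{equation}
once $\delta$ is small. Fix such a $\delta$.

Every motion satisfies $p=L_v$ and $\dot p=L_q-F\dot q+Hu$. For two motions $q$ and $q+\eta$, subtract these equations and use $\int_0^T\frac d{dt}(\zeta\tr z)\,dt=0$. The result is
\begin{equation}\label{weak}
\bar J(\eta,\zeta)=\int_0^T\zeta\tr F\dot\eta\,dt\quad\forall\zeta\in W^{1,2}_0(0,T),\qquad\text{where }\bar J=\int_0^1J_{q+s\eta}\,ds .
\end{equation}
Because $\X_\delta$ is convex, $\bar J$ satisfies (\ref{coerc}). In the linearized case, (\ref{weak}) holds with $\bar J=J_q$.

Let $d=|\eta(0)|+|\eta(T)|$, and let $\lambda$ be the affine function that agrees with $\eta$ at $0$ and $T$. Then $\|\lambda\|+\|\dot\lambda\|\le cd/\sqrt T$. Choose $\zeta=\eta-\lambda$. Since $F$ is constant and symmetric, $\int_0^T\zeta\tr F\dot\zeta\,dt=0$. Hence
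\[
\tfrac12\mu(h)\|\dot\zeta\|^2\le-\bar J(\lambda,\zeta)+\int_0^T\zeta\tr F\dot\lambda\,dt\le\frac{cd}{\sqrt T}\|\dot\zeta\| .
\]
It follows that $\|\eta\|+\|\dot\eta\|\le cd/\sqrt T$. At some instant, therefore, $|\eta|+|\dot\eta|\le cd/T$, and so $|(\eta,z)|\le cd/T$. Gronwall's inequality, applied forward and backward from that instant, gives (\ref{two}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\delta$ from Lemma \ref{lem:two}. Fix $k$ and write $T=T_k$, $\nu=\nu_k$ and $d^j=x-x^j$. Note that $|w_k|+|w_{k+1}|\le h\nu$. Maxima below are over $[t_k,t_{k+1}]$. The constants $c_1,\dots,c_4\ge1$ do not depend on $\theta$ or on the points $a_j$.

Lemma \ref{lem:copy} and the identity $i_j=w_{k+1}-w_k+\int_{t_k}^{t_{k+1}}(v-\dot q^j)\,dt$ give, for every copy,
\begin{equation}\label{up}
\max|d^j|+\max|(q^j-q,\dot q^j-v)|+\frac{|i_j|}T\le c_1\big(|a_j-v(t_k)|+\nu\big).
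\end{equation}
For a regular copy, Lemma \ref{lem:two} gives the reverse estimate
\begin{equation}\label{down}
\max|d^j|+|a_j-v(t_k)|\le c_2\Big(\frac{|i_j|}T+\nu\Big).
\end{equation}
Since $\sigma_V$ is nonexpansive and fixes $v(t_{k+1})$,
\begin{equation}\label{pv}
e_{k+1}\le c\big(|p^+-p(t_{k+1})|+\nu\big).
\end{equation}

\emph{Step 1: the correction (\ref{newton}).} Suppose that copy $0$ is regular. Applied to $Z(t)\xi$, Lemma \ref{lem:two} yields $|\xi|+|Z_p\xi|\le c|Z_q\xi|/T$ at the end of the interval. Thus $Z_q$ is invertible, so the observer is well defined, and $|Z_pZ_q^{-1}|\le c/T$.

Let $\xi$ be the momentum component of $d^0(t_k)$, and put $R=(R_q,R_p)=d^0-Z\xi$. Then $R(t_k)=(-w_k,0)$ and $\dot R=Df(x^0)R+O(|d^0|^2)$. If $\nu\le1$, it follows from (\ref{up}) that $|R|\le cT(e_k^2+\nu)$. With $p^+$ given by (\ref{newton}),
\[
p(t_{k+1})-p^+=R_p-Z_pZ_q^{-1}(R_q+w_{k+1}).
\]
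Hence, whenever (\ref{newton}) is used and $\nu\le1$,
\begin{equation}\label{quad}
e_{k+1}\le c_3(e_k^2+\nu).
\end{equation}

\emph{Step 2: choice of the parameters.} Set
\[
r=\frac1{2c_3},\qquad\theta=\frac r{2c_2},\qquad r_1=\frac{\min\{\theta,\delta\}}{2c_1}.
\]
Choose $a_1,\dots,a_N$ so that every point of $\bar V$ is within $\Delta$ of one of them, where $\Delta\le r_1$ is fixed below. The claim is that in all cases
\begin{equation}\label{rec}
e_{k+1}\le c_3\min\{e_k,r\}^2+c\nu_k .
\end{equation}
If $\nu>r_1$, this follows from $e_{k+1}\le2|V|$. So let $\nu\le r_1$.

If (\ref{newton}) is used, (\ref{down}) gives $e_k\le c_2(\theta+\nu)\le r$, and (\ref{quad}) gives (\ref{rec}).

If (\ref{newton}) is not used, then $e_k>r_1$, since otherwise (\ref{up}) would make copy $0$ regular with $|i_0|\le\theta T$. Again by (\ref{up}), the copy $j\ge1$ whose $a_j$ is nearest to $v(t_k)$ is regular, and $|i_j|/T\le c_1(\Delta+\nu)$. The selected copy is regular and its innovation is no larger. By (\ref{down}) and (\ref{pv}), $e_{k+1}\le c_4(\Delta+\nu)$. Fix $\Delta$ so that $c_4\Delta\le c_3r_1^2$. Since $r_1\le\min\{e_k,r\}$, (\ref{rec}) follows.

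\emph{Step 3: iteration.} One has $e_0\le|e(0^-)|$, and (\ref{up}) gives $|e(t)|\le c_1(e_k+\nu_k)$ on $[t_k,t_{k+1})$. By (\ref{rec}), $e_{k+1}\le e_k/2+c\nu_k$, which proves (\ref{iss}). Without noise, the numbers $s_k=c_3e_k$ satisfy $s_{k+1}\le\min\{s_k,1/2\}^2$. For $k\ge1$ this gives
\[
s_k\le\min\{s_0,1/2\}^{2^k}\le2^{1-2^k}s_0 ,
\]
and (\ref{double}) follows. The last assertion holds because $t<(k+1)h$ on $[t_k,t_{k+1})$.
\end{proof}

\begin{remark}
Without noise, a copy $j\ge1$ is selected at most once, because afterwards $e_k\le r_1$ forever. These copies only serve to make convergence global. Their number is exponential in $n$ and may grow without bound as $h$ approaches $h^*$. Theorem \ref{thm:event} shows that for short enough gaps one copy suffices and $Z$ is not needed.
\end{remark}

\subsection{Impossibility for gaps above $h^*$}

\begin{theorem}\label{thm:converse}
Assume P1--P2, $F=0$ and $\operatorname{rank}H=n$, and let $h>h^*$. There exist $T\in(0,h]$, a smooth $2T$-periodic input, and two distinct smooth $2T$-periodic admissible motions $q^+$ and $q^-$ under that input, such that
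\[
q^+(kT)=q^-(kT)\qquad\text{for all integers }k .
\]
Consequently, no estimator that uses the input and the samples of period $T$ makes the velocity error tend to zero along all admissible motions.

If $\nabla^2U(q_0)\le0$ at some interior point $q_0$ of $Q$, one can take $T=h$. This is always the case for a revolute arm with $Q=\R^n$.
\end{theorem}

The first step is to show that the second variation becomes strictly negative beyond $h^*$.

\begin{lemma}\label{lem:sign}
If $T>h^*$, then $\mu(T)<0$.
\end{lemma}

\begin{proof}
Suppose that $\mu(T)\ge0$ and pick $T_0\in(h^*,T)$. By monotonicity, $\mu(T_0)=0$. Take admissible paths $q_j$ and functions $\eta_j\in W^{1,2}_0(0,T_0)$ with $\|\dot\eta_j\|=1$ and $J_{q_j}(\eta_j)\to0$. Extend them to $[0,T]$ by a constant and by zero, respectively.

The forms $J_{q_j}$ are nonnegative and uniformly bounded on $W^{1,2}_0(0,T)$. The Cauchy--Schwarz inequality therefore gives $|J_{q_j}(\eta_j,\zeta)|\le o(1)\|\dot\zeta\|$, uniformly in $\zeta$. Integration by parts gives $J_{q_j}(\eta_j,\zeta)=\int_0^T\dot\zeta\tr r_j\,dt$, where
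\[
r_j(t)=M\dot\eta_j+B\eta_j+\int_t^T(B\tr\dot\eta_j+L_{qq}\eta_j)\,ds .
\]
Since $\dot\zeta$ is an arbitrary $L^2$ function of mean zero, $r_j$ minus its mean tends to zero in $L^2$. But $r_j=0$ on $(T_0,T)$, so the mean tends to zero too, and $\|r_j\|\to0$. On the other hand,
\[
|\dot\eta_j(t)|\le c|r_j(t)|+c\int_t^T|\dot\eta_j|\,ds .
\]
Gronwall's inequality gives $\|\dot\eta_j\|\le c\|r_j\|\to0$, a contradiction.
\end{proof}

The next lemma is a special case of the homotopy invariance of critical groups \cite{MW}. A direct proof is included.

\begin{lemma}\label{lem:hom}
Let $\phi_s(\xi)$ be a smooth function of $s\in[s_0,1]$ and of $\xi$ in the closed ball $|\xi|\le R$ of a Euclidean space, with $\phi_s(0)=0$. Suppose that, for each $s$, the origin is the only critical point of $\phi_s$ in this ball. If the origin is a local minimum of $\phi_{s_0}$, then it is a local minimum of $\phi_1$.
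\end{lemma}

\begin{proof}
Let $\beta>0$ be the minimum of $|\nabla\phi_s(\xi)|$ over all $s$ and $R/2\le|\xi|\le R$. Choose $0<R'<R/2$ such that $|\phi_s|<\beta R/4$ on $D=\{|\xi|\le R'\}$ for all $s$. Let $\Sigma$ be the set of $s$ for which the origin is a local minimum.

Fix $s\in\Sigma$. The minimum is strict, since it is an isolated critical point, and so it is asymptotically stable for $\dot\xi=-\nabla\phi_s(\xi)$. A trajectory from $D$ that stays in $|\xi|<R$ converges to the origin, and $\phi_s\ge0$ along it. A trajectory from $D$ that reaches $|\xi|=R$ lowers $\phi_s$ by at least $\beta R/2$, so it attains a negative value while still in $|\xi|<R$. These two behaviors split $D$ into disjoint relatively open sets, and the first contains the origin. As $D$ is connected, all its points behave in the first way. Thus
\[
\phi_s>0\quad\text{on }D\setminus\{0\}\qquad\forall s\in\Sigma .
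\]
Passing to limits shows that $\Sigma$ is closed. It is also open. Indeed, for $s'$ near $s\in\Sigma$ the function $\phi_{s'}$ is positive on $\partial D$, so its minimum over $D$ is attained at a critical point, which is the origin. Hence $\Sigma=[s_0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
The motions will have the form $\bar q\pm\eta$, with $\bar q$ even and $\eta$ odd in time. Each is then the time reversal of the other.

\emph{Step 1: a family of even paths.} By Lemma \ref{lem:sign}, there are an admissible path $q$ on $[0,h]$ and $\eta\in W^{1,2}_0(0,h)$ with $J_q(\eta)<0$. Fix an interior point $q_0$ of $Q$, with $\nabla^2U(q_0)\le0$ if such a point exists. Contract the path slightly toward $q_0$. Then cut off its velocity near the endpoints, mollify it, and integrate. By dominated convergence, this can be done keeping $J(\eta)<0$. The resulting path is constant near $0$ and $h$, so it extends to a smooth, even, $2h$-periodic path $\bar q$, and $(\bar q,\dot{\bar q})$ lies in the interior of $\X$.

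In normalized time $\tau$, let
\[
\bar q_s(\tau)=q_0+s\big(\bar q(h\tau)-q_0\big),\qquad s_0\le s\le1 .
\]
If $\nabla^2U(q_0)\le0$, take $s_0=0$ and $T_s=h$. Otherwise take $0<s_0<h^*/h$ and $T_s=sh$. In both cases the positions and velocities of the paths $t\mapsto\bar q_s(t/T_s)$ lie in one compact subset of the interior of $\X$. Their second variation on $[0,T_s]$ is positive definite for $s=s_0$ and takes a negative value for $s=1$.

\emph{Step 2: the equal-torque equation.} Put $L_s[q]=L(q,q'/T_s)$, where the prime denotes $d/d\tau$. Let $\E_s(q)$ be the Euler--Lagrange expression of $L_s$, that is, the torque that produces the motion $t\mapsto q(t/T_s)$. Let $X$ and $Y$ be the spaces of odd $2$-periodic functions of class $W^{2,2}$ and $L^2$, respectively. Pairings are taken in $L^2(0,1)$. Elements of $X$ vanish at the integers, and their restrictions to $(0,1)$ form $W^{2,2}\cap W^{1,2}_0(0,1)$. For $\eta\in X$ define
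\begin{align*}
A_s(\eta)&=\tfrac12\int_0^1\big(L_s[\bar q_s+\eta]+L_s[\bar q_s-\eta]-2L_s[\bar q_s]\big)\,d\tau,\\
G_s(\eta)&=\tfrac12\big(\E_s(\bar q_s-\eta)-\E_s(\bar q_s+\eta)\big).
\end{align*}
Since $L$ is even in $v$, the operator $\E_s$ commutes with time reversal, and so $G_s(\eta)$ is odd. Since $X$ embeds in $C^1$ and $\E_s(q)$ is affine in $q''$, the map $(s,\eta)\mapsto G_s(\eta)\in Y$ is smooth. Moreover, $G_s$ is the $L^2$ gradient of $A_s$, and $G_s(0)=0$. The Hessian $J_s$ of $A_s$ at $0$ is the second variation of $\int_0^1L_s\,d\tau$ along $\bar q_s$. Up to a positive factor and the change of time, it is the form considered in Step 1.

\emph{Step 3: reduction to finite dimension.} There are $a,\Lambda>0$ such that $J_s(\eta)\ge2a\|\eta'\|^2-\Lambda\|\eta\|^2$ for all $s$. Let $P$ be the orthogonal projection onto the modes $\sin(j\pi\tau)$, $j\le j_0$, where $\Lambda\le a\pi^2j_0^2$. Then
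\[
J_s(\eta)+\Lambda\|P\eta\|^2\ge a\|\eta'\|^2 .
\]
By the Lax--Milgram theorem and regularity for linear ordinary differential equations, $DG_s(0)+\Lambda P$ is an isomorphism from $X$ onto $Y$. By the implicit function theorem and compactness of $[s_0,1]$, the equation
\begin{equation}\label{red}
G_s(\eta)+\Lambda(P\eta-\xi)=0
\end{equation}
has a smooth solution $\eta_s(\xi)$, with $\|\eta_s(\xi)\|_X\le c\|\xi\|$, for all $s$ and all $\xi$ in a fixed ball of $PX$ about the origin. Put
\[
\phi_s(\xi)=A_s(\eta_s(\xi))+\tfrac\Lambda2\|P\eta_s(\xi)-\xi\|^2 .
\]
By (\ref{red}), $\nabla\phi_s(\xi)=\Lambda(\xi-P\eta_s(\xi))$. The linearization of (\ref{red}) is the optimality condition of the strictly convex problem
\[
\min_{\eta\in W^{1,2}_0(0,1)}\big\{J_s(\eta)+\Lambda\|P\eta-\xi\|^2\big\},
\]
so this minimum equals $D^2\phi_s(0)[\xi,\xi]$. For $s=s_0$ it is positive whenever $\xi\ne0$. For $s=1$ it is negative at $\xi=P\eta$ whenever $J_1(\eta)<0$. The origin is thus a local minimum of $\phi_{s_0}$ but not of $\phi_1$.

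By Lemma \ref{lem:hom}, every small ball about the origin contains a critical point $\xi\ne0$ of some $\phi_s$. The function $\eta=\eta_s(\xi)$ then satisfies $P\eta=\xi\ne0$ and $G_s(\eta)=0$, and it can be made as small as desired in $C^1$.

\emph{Step 4: conclusion.} In the equation $G_s(\eta)=0$, the coefficient of $\eta''$ is a nonzero multiple of the invertible matrix $M(\bar q_s+\eta)+M(\bar q_s-\eta)$. Hence $\eta$ is smooth. Set $T=T_s$ and $q^\pm(t)=(\bar q_s\pm\eta)(t/T)$. These paths are admissible when $\eta$ is small, they agree at the multiples of $T$, and they require the same torque. Multiplying that torque by a right inverse of $H$ gives the input.

The difference $\dot q^+-\dot q^-$ is periodic and not identically zero. An estimator receives the same data from both motions, so its error cannot tend to zero along both. Finally, for a revolute arm $U$ is periodic, and one can take for $q_0$ a point where it is maximal.
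\end{proof}

\begin{remark}
For a frictionless, fully actuated robot, Theorems \ref{thm:main} and \ref{thm:converse} identify $h^*$ as the supremum of the gap bounds for which a global observer exists. The supremum is the same whether one asks for mere convergence or for (\ref{ges}) at every rate. Nothing is claimed at $h=h^*$. With friction or underactuation, $h<h^*$ is proved to be sufficient only.
\end{remark}

\subsection{Explicit bounds on $h^*$}

Introduce the matrix
\[
S(q,v)=B\tr M^{-1}B-L_{qq}=\K_{qq}(q,M(q)v)+\nabla^2U(q),
\]
where $\K_{qq}$ is taken at fixed momentum. With suprema over $(q,v)\in\X$ and $\xi\ne0$, define $\omega,\alpha\ge0$ by
\[
\omega^2=\max\Big\{0,\ \sup\frac{\xi\tr S(q,v)\xi}{\xi\tr M(q)\xi}\Big\},\qquad
\alpha=\sup\frac{|v\tr C(q,\xi)\xi|}{\xi\tr M(q)\xi}.
\]

\begin{proposition}\label{prop:bounds}
With the convention $\pi/0=\infty$,
\[
\frac\pi{\omega+\alpha}\le h^*\le\frac\pi\omega .
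\]
In particular, $h^*=\pi/\omega$ when $M$ is constant.
\end{proposition}

\begin{proof}
Write $|\xi|_M^2=\xi\tr M\xi$ and $\mathcal D\eta=\dot\eta+M^{-1}B\eta$. Completing the square in (\ref{J}) gives
\[
J_q(\eta)=\int_0^T\big(|\mathcal D\eta|_M^2-\eta\tr S\eta\big)\,dt .
\]
Let $r=|\eta|_M$. Since $\eta\tr(B-\frac12\dot M)\eta=\dot q\tr C(q,\eta)\eta$, one has
\[
\eta\tr M\mathcal D\eta=r\dot r+\dot q\tr C(q,\eta)\eta .
\]
Thus $|\dot r|\le|\mathcal D\eta|_M+\alpha r$ almost everywhere. By Wirtinger's inequality, $\big\||\mathcal D\eta|_M\big\|\ge(\pi/T-\alpha)\|r\|$. If $T\le\pi/(\omega+\alpha)$, it follows that $\mu(T)\ge0$, and Lemma \ref{lem:sign} gives $T\le h^*$.

Now let $T>\pi/\omega$. Choose an interior point $q_0$ of $Q$, a velocity $v\in\bar V$ and a vector $\xi$ such that $\xi\tr S_0\xi>(\pi/T)^2\xi\tr M_0\xi$, where the subscript $0$ on a matrix means evaluation at $(q_0,v)$. Let $\chi_j$ be triangular waves with slopes $\pm1$ that tend uniformly to zero. Put
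\[
q_j=q_0+\chi_jv,\qquad\bar\eta=\xi\sin(\pi t/T),\qquad\eta_j=\bar\eta-\chi_jM_0^{-1}B_0\bar\eta .
\]
For large $j$ the path $q_j$ is admissible. Since $B$ is odd and $S$ is even in the velocity, $\mathcal D\eta_j\to\dot{\bar\eta}$ and $S(q_j,\dot q_j)\to S_0$ in $L^\infty$. Hence
\[
J_{q_j}(\eta_j)\to\frac T2\Big(\frac{\pi^2}{T^2}\xi\tr M_0\xi-\xi\tr S_0\xi\Big)<0,
\]
and so $T\ge h^*$.
\end{proof}

\begin{corollary}\label{cor:speed}
Consider a revolute arm with $Q=\R^n$ and nonconstant inertia. If $V$ is replaced by $\lambda V$, then $\lambda h^*$ stays between two positive constants as $\lambda\to\infty$. If the arm is also frictionless and fully actuated, then for no fixed sampling period is there an observer that converges along all motions, or even along all smooth periodic ones.
\end{corollary}

\begin{proof}
By P1--P2, $\omega+\alpha\le c\lambda$ for $\lambda\ge1$. For some $p$, the positive function $\K(\cdot,p)$ is nonconstant on $\R^n$, and hence it is not concave. So $\K_{qq}$ has a positive eigenvalue somewhere. As $\K_{qq}$ is quadratic in $p$ and $\nabla^2U$ is bounded, $\omega/\lambda$ is bounded away from zero for large $\lambda$. Proposition \ref{prop:bounds} gives the first assertion. Any given period exceeds $h^*$ for large $\lambda$, so Theorem \ref{thm:converse} gives the second.
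\end{proof}

\subsection{A $2n$-state observer without velocity bounds}

By Corollary \ref{cor:speed}, the velocity bounds cannot in general be dropped under periodic sampling. They can be dropped if the sampling adapts to the motion.

Fix $\eps>0$, and let $\Pi_b$ be the projection onto the ball $|v|\le b$. Start from $\hat q(0)=y_0$ and $\hat v(0)=\hat v(0^-)$. Between samples, let $(\hat q,\hat v)$ be an unmodified copy of (\ref{robot}). At each sample apply
\begin{equation}\label{simple}
\hat q(t_{k+1})=y_{k+1},\qquad
\hat v(t_{k+1})=\Pi_{\eps/T_k}\Big(\hat v(t_{k+1}^-)+\frac{y_{k+1}-\hat q(t_{k+1}^-)}{T_k}\Big).
\end{equation}

\begin{theorem}\label{thm:event}
Assume P1--P2. There are $\eps_0\in(0,1]$ and $c_0\ge1$, depending only on $M$, $U$ and $F$, such that the following holds for $0<\eps\le\eps_0$, for every input, every corresponding motion and every initial estimate.
\begin{itemize}
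\item[(a)] Suppose that the sampling sequence satisfies
\begin{equation}\label{short}
T_k\max\Big\{1,\max_{[t_k,t_{k+1}]}|v|\Big\}\le\eps\qquad\forall k .
\end{equation}
Then observer (\ref{simple}) satisfies (\ref{iss}) with $c=c_0$. In the absence of noise,
\begin{equation}\label{eventrate}
|e(t)|\le2c_0\,2^{-t/\eps}|e(0^-)|\qquad\forall t\ge0 .
\end{equation}
\item[(b)] Let $\rho=\eps/c_0$, and let $t_{k+1}$ be the first $t>t_k$ at which
\begin{equation}\label{trigger}
\max\Big\{|q(t)-q(t_k)|,\ (t-t_k)\Big(1+\int_{t_k}^t|Hu|\,ds\Big)\Big\}=\rho .
\end{equation}
Then (\ref{short}) holds, and the number of samples in $(0,t]$ is at most
\begin{equation}\label{count}
\frac1\rho\int_0^t|v|\,ds+\frac{2t}\rho+\Big(\frac{2t}\rho\int_0^t|Hu|\,ds\Big)^{1/2}.
\end{equation}
In particular, $t_k\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
All constants in this proof depend only on $M$, $U$ and $F$.

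(a) Fix $k$ and put $T=T_k$ and $b=\eps/T$. By (\ref{short}), $b\ge1$ and $|v|\le b$ on the interval. Let $E=e_k+b|w_k|$, and note that $b|w_k|\le\nu_k$. Since $bT\le1$, Lemma \ref{lem:copy} gives, in its notation,
\begin{equation}\label{inter}
|\dot\eta|+|z|+b|\eta|\le cE\qquad\text{on }[t_k,t_{k+1}).
\end{equation}
Hence $|\dot{\hat q}|\le c(b+E)$ and, by (\ref{diff}), $|\dot z|\le c(b+E)E$. The vector $M^{-1}(\hat q)z$ therefore varies by at most $c(\eps+TE)E$ over the interval. Also
\[
|\dot\eta-M^{-1}(\hat q)z|\le cb|\eta|\le cb(|w_k|+TE)\le c(\nu_k+\eps E).
\]
So $\dot\eta$ varies by at most $c(\eps+TE)E+c\nu_k$.

The argument of the projection in (\ref{simple}) differs from $v(t_{k+1})$ by
\[
\dot\eta(t_{k+1}^-)-\frac1T\int_{t_k}^{t_{k+1}}\dot\eta\,dt+\frac{w_{k+1}-w_k}T .
\]
Since $|v(t_{k+1})|\le b$, it follows that
\[
e_{k+1}\le\min\big\{c(\eps+TE)E+c\nu_k,\ 2\eps/T\big\}.
\]
Use the first bound if $TE\le\sqrt\eps$, and the second otherwise. In both cases $e_{k+1}\le c\sqrt\eps\,E+c\nu_k$. For small $\eps_0$ this yields $e_{k+1}\le e_k/2+c\nu_k$. Together with (\ref{inter}), it proves (\ref{iss}). As $t<(k+1)\eps$ on $[t_k,t_{k+1})$, (\ref{eventrate}) follows.

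(b) By continuity, $t_{k+1}$ exists and $0<T=T_k\le\rho\le1$. Equation (\ref{robot}) gives $|\dot v|\le c_5(|v|^2+1+|Hu|)$ for some constant $c_5$. Let $\bar v$ be the maximum of $|v|$ on $[t_k,t_{k+1}]$. Take a subinterval of length $\tau\le T$ containing a point where the maximum is attained. By (\ref{trigger}), the mean velocity on this subinterval has norm at most $2\rho/\tau$. Hence
\[
\bar v\le\frac{2\rho}\tau+c_5\Big(\tau\bar v^2+1+\int_{t_k}^{t_{k+1}}|Hu|\,ds\Big)
\le\frac{2\rho}\tau+c_5\tau\bar v^2+\frac{c_5\rho}T .
\]
Enlarge $c_0$ so that $c_0\ge\max\{8,32c_5\}$; then $8c_5\rho\le1/4$. If $T\bar v>8\rho$, the choice $\tau=8\rho/\bar v$ gives $\bar v\le\bar v/2+c_5\rho/T$. In all cases, therefore,
\[
T\bar v\le\max\{8,2c_5\}\,\rho\le\eps ,
\]
which proves (\ref{short}).

Let $I_k=\int_{t_k}^{t_{k+1}}|Hu|\,ds$. By (\ref{trigger}), each interval satisfies at least one of
\[
\int_{t_k}^{t_{k+1}}|v|\,ds\ge\rho,\qquad T_k\ge\frac\rho2,\qquad\sqrt{T_kI_k}\ge\sqrt{\frac\rho2}.
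\]
Sum over the intervals of each kind contained in $[0,t]$, using the Cauchy--Schwarz inequality for the third kind. This gives (\ref{count}).
\end{proof}

\begin{remark}
Rule (\ref{trigger}) does not involve the velocity. It needs a sensor that reports when the position has moved by $\rho$, a timer, and one integrator for the input. The sensor must watch its threshold continuously, but the observer receives only the samples. If velocity bounds are known, no trigger is needed, since any sampling sequence with $T_k\le\eps/\max\{1,|V|\}$ satisfies (\ref{short}). For the frictionless, fully actuated arms of Corollary \ref{cor:speed}, this gap has the best possible order in the speed.
\end{remark}

\section{Comparisons and Relations with Existing Results}\label{sec:comp}

The theorem of \cite{Celani} obtains (\ref{ges}) from continuous measurements and known velocity bounds, with a gain chosen according to $\gamma$. Theorem \ref{thm:main} reaches the same conclusion from samples, and neither the observer nor the permitted gap depends on $\gamma$. Its price is a larger observer. Theorem \ref{thm:event} keeps the $2n$ states and the copy-plus-saturation structure of \cite{Celani}, where the use of saturation is credited to \cite{Shim}. It removes the velocity bounds, replaces the continuous signal by triggered samples, and has an overshoot constant independent of the rate. Properties P1--P2 ask for more regularity than \cite{Celani} does, because between samples the model is evaluated at an estimated position. They still cover all rigid robots with revolute joints and prismatic joints of bounded stroke.

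Among the observers that need no velocity bound, that of \cite{AOV} has $3n+1$ states for an unconstrained system, and \cite{SAK,ROS} give redesigns. They inject the position continuously. Theorem \ref{thm:event} needs only finitely many position values on each bounded interval, and Corollary \ref{cor:speed} shows that periodic sampling cannot in general achieve this. On the other hand, \cite{AOV} allows unbounded inertia matrices, which are not covered here.

Prediction followed by a correction at each sample is a standard structure; see \cite{Deza}. The designs of \cite{KK,AKL,KAG} cover much wider classes of systems and give sufficient sampling bounds. That aliasing limits every design is well known for linear systems. In an example of \cite{KAG}, the obstruction is at $\pi$ and the certified gap is about $0.38$. Theorems \ref{thm:main} and \ref{thm:converse} leave no such interval for a frictionless, fully actuated robot, and the threshold belongs to the individual robot rather than to a worst case over a class.

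Several tools used above are borrowed. Correction (\ref{newton}) is a Newton step, as in the observers of Moraal and Grizzle \cite{MG}, whose convergence is local. Grids of simulated trajectories appear in \cite{LM}, and selection from a bank of observers in \cite{Chong}. What makes these tools work globally, up to $h^*$ and for unbounded inputs, is Lemma \ref{lem:two}. The proof of Theorem \ref{thm:converse} applies to the equal-torque equation the classical principle that a change of Morse index forces bifurcation \cite{MW,FPR}. The oscillating paths in Proposition \ref{prop:bounds} follow Kapitza's averaging idea \cite[\S30]{LL}.

Finally, the influence of curvature on observers for Lagrangian systems with continuous measurements was studied in \cite{AR,Bonnabel}. The time $h^*$ is related to that geometry, but it is not defined by geodesics alone. Forced paths must be included, because the same joint torques act on both motions being compared.

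\section{Application to the Pendubot}\label{sec:pend}

Consider the Pendubot with the data of \cite{Celani}, that is, $F=0$, $Q=\R^2$ and $V_1=V_2=10$ rad/s. The numbers $\omega$ and $\alpha$ are invariant under linear changes of coordinates. Use the absolute angles $\vartheta_1=q_1$ and $\vartheta_2=q_1+q_2$, whose rates satisfy $|\Omega_1|\le10$ and $|\Omega_2|\le20$. Then
\[
L=\tfrac12m_1\Omega_1^2+\tfrac12m_2\Omega_2^2+m_3\Omega_1\Omega_2\cos q_2-g_1\sin\vartheta_1-g_2\sin\vartheta_2 ,
\]
with $m_1=0.0308$, $m_2=0.0106$, $m_3=0.0095$, $g_1=0.2086\cdot9.81$ and $g_2=0.0630\cdot9.81$. Put $k_0=m_3/\sqrt{m_1m_2}<0.526$. For every $\xi$,
\[
\xi\tr M\xi\ge(1-k_0|\cos q_2|)(m_1\xi_1^2+m_2\xi_2^2).
\]
The Coriolis term is $\Omega\tr C(\vartheta,\xi)\xi=m_3(\Omega_2\xi_1^2-\Omega_1\xi_2^2)\sin q_2$. Since $|\sin q_2|/(1-k_0|\cos q_2|)\le(1-k_0^2)^{-1/2}$,
\[
\alpha\le\frac{m_3\max\{20/m_1,\,10/m_2\}}{\sqrt{1-k_0^2}}<10.6 .
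\]

Next, with $\beta=m_3^2\sin^2q_2/\det M\in[0,k_0^2]$,
\[
\xi\tr S\xi=(\xi_2-\xi_1)^2\Big[\beta(m_1\Omega_1^2+m_2\Omega_2^2)+(1-2\beta)m_3\Omega_1\Omega_2\cos q_2\Big]+\xi\tr\nabla^2U\,\xi .
\]
The bracket is at most $1.9+3.52\beta<2.88$. Moreover,
\[
\frac{(\xi_2-\xi_1)^2}{\xi\tr M\xi}\le\frac{m_1+m_2+2m_3}{m_1m_2-m_3^2}\in(255.6,\,255.7),
\qquad
\frac{\xi\tr\nabla^2U\,\xi}{\xi\tr M\xi}\le\frac{\max_i(g_i/m_i)}{1-k_0}<140.3 .
\]
Hence $\omega<29.7$. At $q=0$ and $v=(10,10)$, the bracket equals $1.9$, the Hessian of $U$ vanishes, and the first of the two bounds above is attained for some $\xi$. Hence $\omega>22$. Proposition \ref{prop:bounds} now gives
\[
0.077\ {\rm s}<h^*<0.143\ {\rm s}.
\]

By Theorem \ref{thm:main}, 13 equally spaced samples per second suffice for global convergence at every exponential rate. For comparison, the design reported in \cite{Celani} uses continuous measurements and a gain of $200$ to certify $\gamma=1.27$. If the elbow is also actuated, 13 samples per second still suffice, while Theorem \ref{thm:converse} shows that no observer exists for any period of $0.143$ s or more.

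\section{Conclusions}

For rigid robots satisfying P1--P2, global exponential observation at an arbitrary rate does not require the continuous position signal. Under known velocity bounds it is possible whenever the sampling gaps are bounded by a number below the first conjugate time. For frictionless, fully actuated robots this threshold is exact. Without velocity bounds, event-triggered samples and a single corrected copy of the robot suffice.

The exact threshold in the presence of friction or underactuation remains open, and so does the least observer dimension needed near $h^*$.

\end{document}
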